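\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Dk}{\mathcal{D}_k(a)}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf DIRICHLET MARGINALS OF ORDER $k$ WITH LARGE}
\vspace{2pt}
\centerline{\large\bf CONCENTRATION PARAMETER}
\vspace{.4cm}

\begin{quotation}
\noindent{\it Abstract:}
Ferguson's definition of the Dirichlet process prescribes the joint law of the masses of every finite Borel partition. Fix $k\ge2$ and prescribe this law only for partitions into $k$ cells, with uniform base measure and concentration parameter $a$. We show that the centered and scaled process and its quantile process still converge to a Brownian bridge as $a\to\infty$. In particular, Beta marginals on all Borel sets are enough. We also find the exact exponent of the rate. In the worst case, the least expected uniform distance from a Brownian bridge lies between constant multiples of $a^{-(k-1)/(2k)}$ and $a^{-(k-1)/(2k)}(\log a)^6$, whereas the Dirichlet process itself achieves $a^{-1/2}\log a$. The lower bound comes from an example in which a sum of $k$ values of the distribution function is concentrated near a lattice. The example also shows that, for every fixed $k$, the finite-dimensional distributions can fail to converge in total variation.

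\vspace{9pt}
\noindent{\it Key words and phrases:}
Brownian bridge, Dirichlet process, lower bound, quantile process, strong approximation, total variation.
\end{quotation}

\section{Introduction}

A prior on probability measures is often specified through the masses that it gives to the cells of partitions. Let $H$ be a probability measure on $\mathbb R$ and let $a>0$. Ferguson (1973) calls a random probability measure $P$ a Dirichlet process, written $P\sim DP(a,H)$, if
\begin{equation}\label{def}
(P(A_1),\ldots,P(A_k))\sim D(aH(A_1),\ldots,aH(A_k))
\end{equation}
for every $k$ and every Borel partition $A_1,\ldots,A_k$. Here $D$ is the Dirichlet distribution, and null cells receive mass zero. Such a process has the representation
\begin{equation}\label{series}
P=\sum_{s\ge1}J_s\delta_{\theta_s},
\end{equation}
where the $\theta_s$ are i.i.d.\ with law $H$ and independent of the weights. The weights $J_1>J_2>\cdots$ are the points of a Poisson process of intensity $ax^{-1}e^{-x}$ on $(0,\infty)$, divided by their sum. We identify a measure with its distribution function and put
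\[
D_a=\sqrt a\,(P-H),\qquad Q_a=\sqrt a\,(P^{-1}-H^{-1}),
\]
where $P^{-1}$ and $H^{-1}$ are the quantile functions.

Al Labadi and Zarepour (2011) studied the Dirichlet process as $a\to\infty$. They obtained Brownian bridge limits for $D_a$ and $Q_a$ and a Glivenko--Cantelli theorem, and they observed that the finite-dimensional distributions of $D_a$ converge in total variation. Every computation displayed in their proofs involves at most three cells. This suggests asking how much of (\ref{def}) their conclusions need, and what is lost when the rest is dropped.

Fix $k\ge2$. We say that $P$ is a \emph{Dirichlet process of order $k$} if (\ref{def}) holds for all Borel partitions into $k$ cells, some of which may be empty. Order 2 means just that each $P(A)$ has the Beta law with parameters $aH(A)$ and $a(1-H(A))$. No independence or exchangeability is assumed. Let $\Dk$ be the class of these processes when $H$ is the Lebesgue measure $\lambda$ on $[0,1]$. For a process $X$ on $[0,1]$, set
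\[
W(X)=\inf E\|X-B\|,
\]
where $\|\cdot\|$ is the uniform norm and the infimum is over all couplings of $X$ with a Brownian bridge $B$. Theorem \ref{upper} and Corollary \ref{lower} show that, for large $a$,
\begin{equation}\label{main}
c_k\,a^{-\frac{k-1}{2k}}\ \le\ \sup_{P\in\Dk}W(D_a)\ \le\ C_k\,a^{-\frac{k-1}{2k}}(\log a)^6,
\end{equation}
and that the same bounds hold for $Q_a$. Thus Beta marginals already force the weak limits, and the successive orders give the exponents $1/4,\,1/3,\,3/8,\ldots$. No finite order guarantees the exponent $1/2$ of the Dirichlet process. Nor does any finite order guarantee convergence in total variation, which can fail for the values of $D_a$ at $k$ points. We do not determine the correct power of $\log a$ in (\ref{main}).

Earlier limit theorems of this kind use the full law of the prior. Lo (1987) treated the Dirichlet posterior, James (2008) the two-parameter Poisson--Dirichlet process, and Hu and Zhang (2020) several stick-breaking priors. Ray and van der Vaart (2021) obtained the rate $n^{-1/2}\log n$ for the Dirichlet posterior from the quantile coupling of Cs\"org\H o and R\'ev\'esz (1978), which rests on Koml\'os, Major and Tusn\'ady (1975). The closest work on incomplete marginals concerns uniqueness. R\'enyi (1967) showed that a simple point process with Poisson counts on all finite unions of intervals is a Poisson process. F\"ollmer, Wu and Yor (2000) constructed non-Brownian processes with the $k$-dimensional distributions of Brownian motion. Lin (2016) showed that an exchangeable sequence is not determined by the marginal laws of its partial sums. We know of no earlier limit theorem or rate under the present hypothesis.

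The upper bound replaces each factor of an exponential by a Taylor polynomial. For polynomials of degree one, this is the device of Salem and Zygmund used by McLeish (1974). We combine it with the dyadic coordinates of Koml\'os, Major and Tusn\'ady (1975) and with smoothing by an entire function. Such smoothing was used for limited independence by Kane, Nelson and Woodruff (2010). The lower bound starts from the elementary fact that $k$ labels cannot detect antisymmetry in $k+1$ variables. The work lies in making an antisymmetric perturbation both bounded and large enough to produce a lattice.

\section{Asymptotic Properties of Dirichlet Processes of Order $k$}

Except in Corollary \ref{limits}, the base measure is $\lambda$, and quantiles are taken in $[0,1]$. The integer $k\ge2$ is fixed and $a$ is sufficiently large. The positive constants $c,C$ may depend on $k$ and may change from line to line. Let $P^\circ\sim DP(a,\lambda)$.

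The first lemma reduces both $D_a$ and $Q_a$ to a comparison of $P$ with $P^\circ$. It follows from classical strong approximations. Lemmas \ref{reduce}, \ref{moment} and \ref{smooth} are proved in the appendix.

\begin{lemma}\label{reduce}
For a random probability measure $P$ on $[0,1]$, let $V=\inf\sqrt a\,E\|P-P^\circ\|$, the infimum being over all couplings. Then $W(D_a)$ and $W(Q_a)$ both lie between $V/2-Ca^{-1/2}\log a$ and $2V+Ca^{-1/2}\log a$.
\end{lemma}

Now let $P\in\Dk$. Let $n$ be the power of two with $a\le n<2a$, and let $G$ be a Gamma$(a,1)$ variable independent of $P$. Put
\[
w_i=G\,P\big((\tfrac{i-1}n,\tfrac in]\big),\qquad 1\le i\le n .
\]
Define $G^\circ$ and $w_i^\circ$ in the same way for $P^\circ$. The $w_i^\circ$ are i.i.d.\ Gamma$(a/n,1)$. By (\ref{def}), if $\{1,\ldots,n\}$ is split into $k$ groups, then the group sums of $w$ have the same joint law as those of $w^\circ$.

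\begin{lemma}\label{product}
Suppose that $f_1,\ldots,f_n$ all belong to the span of $e^{t_1x},\ldots,e^{t_kx}$ for some $t_1,\ldots,t_k<1$, or are all polynomials of degree less than $k$. Then
\[
E\prod_{i=1}^nf_i(w_i)=\prod_{i=1}^nEf_i(w_i^\circ).
\]
\end{lemma}

\begin{proof}
In the first case, expand the product. Each term is an integrable function of $k$ group sums, so its expectation is the same for $w$ and $w^\circ$. For the second case, the functions $((1-e^{-sx})/s)^j$, $0\le j<k$, lie in the span of $1,e^{-sx},\ldots,e^{-(k-1)sx}$ and increase to $x^j$ as $s\downarrow0$. Apply monotone convergence and linearity.
\end{proof}

The next lemma controls the error made in replacing exponentials by polynomials. Set
\[
T(z)=\sum_{j=0}^{k-1}\frac{z^j}{j!},\qquad \rho(z)=e^{-z}T(z),\qquad N=\lceil\log a\rceil,\qquad \epsilon=a^{-1/(2k)}N^{-2}.
\]

\begin{lemma}\label{moment}
There is a real polynomial $q$, depending only on $a$ and $k$, with $q(0)=0$ and the following property. For every $P\in\Dk$ and all complex $u_1,\ldots,u_n$ of modulus at most $\epsilon$,
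\[
E\prod_{i=1}^n\big|\rho(u_iw_i)\,e^{-q(u_i)}\big|^2\le C .
\]
\end{lemma}

We also need a smoothing density on which every entire function of the derivatives can act.

\begin{lemma}\label{smooth}
There are a constant $A$ and a probability density $g$ on $\mathbb R$ with $0<g(x)\le Ce^{-\sqrt{|x|}}$ and $|g^{(j)}|\le A^jg$ for all $j\ge0$. For $R>0$ let $g_R(x)=\prod_{i=1}^nR^{-1}g(x_i/R)$ on $\mathbb R^n$. For an entire function $\Psi(z)=\sum_\alpha c_\alpha z^\alpha$ on $\mathbb C^n$, put $g_\Psi=\sum_\alpha c_\alpha(-\partial)^\alpha g_R$. Then:
\begin{enumerate}
\item[(i)] $g_\Psi/g_R$ is bounded, and $\int g_\Psi=\Psi(0)$.
\item[(ii)] If $y\in\mathbb R^n$ and $\Theta(z)=e^{\sum_iy_iz_i}\Psi(z)$, then $g_\Theta(x)=g_\Psi(x-y)$.
\item[(iii)] $\int|g_\Psi|^2/g_R\le\|\Psi\|_R^2$, where $\|\Psi\|_R^2$ is the average of $|\Psi|^2$ over the torus $|z_1|=\cdots=|z_n|=2A/R$.
\end{enumerate}
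\end{lemma}

\begin{theorem}\label{upper}
Fix $k\ge2$. For all large $a$, every $P\in\Dk$ can be coupled with $P^\circ\sim DP(a,\lambda)$ so that
\begin{equation}\label{couple}
E\|P-P^\circ\|\le Ca^{-1+\frac1{2k}}(\log a)^6 .
\end{equation}
Consequently, $W(D_a)$ and $W(Q_a)$ are at most $Ca^{-\frac{k-1}{2k}}(\log a)^6$.
\end{theorem}

\begin{proof}
By Lemma \ref{reduce}, it suffices to prove (\ref{couple}). Let $S=(S_1,\ldots,S_n)$ and $S^\circ$ be the partial sums of $w$ and $w^\circ$. We shall approximate any Lipschitz function of $S$ by a polynomial to which Lemma \ref{product} applies.

For each dyadic block $I\subset\{1,\ldots,n\}$ of size at least two, let $h_I$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Adjoin one further index, with $h_I\equiv1$ and $|I|=n$. These $n$ vectors form the orthogonal Haar basis, and at each $i$ exactly $b=1+\log_2n$ of them are nonzero. Put
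\[
y_I=\sum_ih_I(i)w_i,\qquad u_i(z)=\sum_Ih_I(i)z_I ,
\]
so that $\sum_Iy_Iz_I=\sum_iu_i(z)w_i$. We have $S=\Lambda y$, where
\[
(\Lambda x)_j=\sum_I\frac{x_I}{|I|}\sum_{i\le j}h_I(i).
\]
At most $b$ coefficients in this sum are nonzero, and each has modulus at most one. Hence $\|\Lambda x\|_\infty\le b\|x\|_\infty$.

Take $R=2Ab/\epsilon$ and define
\[
\Psi_w(z)=\prod_{i=1}^n\rho\big(u_i(z)w_i\big)e^{-q(u_i(z))}.
\]
This function is entire, has real Taylor coefficients, and equals $1$ at the origin. On the torus of Lemma \ref{smooth} we have $|u_i(z)|\le\epsilon$. Lemma \ref{moment} and Fubini's theorem give
\begin{equation}\label{torus}
E\|\Psi_w\|_R^2\le C .
\end{equation}

Let $F:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz for the maximum norm, and put
\[
F^*(w)=\int F(\Lambda x)\,g_{\Psi_w}(x-y)\,dx .
\]
By Lemma \ref{smooth}(ii), $g_{\Psi_w}(x-y)=g_{\Theta_w}(x)$, where
\[
\Theta_w(z)=e^{-\sum_iq(u_i(z))}\prod_{i=1}^nT\big(u_i(z)w_i\big).
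\]
This is a polynomial in $w$, of degree less than $k$ in each variable, whose coefficients are nonrandom entire functions of $z$. Therefore $F^*$ is also a polynomial of degree less than $k$ in each variable. Lemma \ref{product} yields
\begin{equation}\label{same}
EF^*(w)=EF^*(w^\circ).
\end{equation}

On the other hand, $\int g_{\Psi_w}=1$. The Cauchy--Schwarz inequality and Lemma \ref{smooth}(iii) give
\begin{align*}
|F^*(w)-F(S)|&=\Big|\int\big(F(S+\Lambda x)-F(S)\big)g_{\Psi_w}(x)\,dx\Big|\\
&\le b\Big(\int\|x\|_\infty^2\,g_R(x)\,dx\Big)^{1/2}\|\Psi_w\|_R\\
&\le CbR(\log n)^2\,\|\Psi_w\|_R .
\end{align*}
The last step is a union bound using the tail of $g$. By (\ref{torus}), the expectation of the right side is at most $Ca^{1/(2k)}(\log a)^6$. The same holds for $w^\circ$, because $P^\circ\in\Dk$. Combining these bounds with (\ref{same}) and applying Kantorovich--Rubinstein duality, we obtain a coupling with
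\[
E\|S-S^\circ\|_\infty\le Ca^{1/(2k)}(\log a)^6 .
\]

Draw $(G,P)$ and $(G^\circ,P^\circ)$ from their conditional laws given $S$ and $S^\circ$. Since distribution functions are monotone,
\[
\|P-P^\circ\|\le\frac2{G^\circ}\|GP-G^\circ P^\circ\|\le\frac2{G^\circ}\Big(\|S-S^\circ\|_\infty+\max_iw_i^\circ\Big).
\]
Finally, $E\max_iw_i^\circ\le C\log a$, $\Pr\{G^\circ<a/2\}\le e^{-ca}$, and $\|P-P^\circ\|\le1$. This proves (\ref{couple}).
\end{proof}

Taking $k=2$ recovers the weak limits of Al Labadi and Zarepour (2011) from Beta marginals alone.

\begin{corollary}\label{limits}
Let $H$ be a continuous distribution function. For each $a$, let $P_a$ be a Dirichlet process of order $2$ with parameters $a$ and $H$. As $a\to\infty$:
\begin{enumerate}
\item[(i)] $D_a$ converges in distribution to $B\circ H$ in the uniform norm, and $\|P_a-H\|\to0$ in probability.
\item[(ii)] For fixed Borel sets $A_1,\ldots,A_r$, the vector $(D_a(A_j))_{j\le r}$ has a centered normal limit with covariances $H(A_i\cap A_j)-H(A_i)H(A_j)$.
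\item[(iii)] If $0<p<p'<1$ and $H$ has a positive continuous derivative on a neighborhood of $[H^{-1}(p),H^{-1}(p')]$, then $Q_a$ converges in distribution to $-B/(H'\circ H^{-1})$ in the uniform norm on $[p,p']$.
\end{enumerate}
\end{corollary}

\begin{proof}
If a measurable map sends $H$ to $\lambda$, the image $\tilde P$ of $P_a$ belongs to $\mathcal D_2(a)$. First use the map $x\mapsto H(x)$. Almost surely, $P_a$ gives no mass to the countably many intervals on which $H$ is constant. Hence $P_a=\tilde P\circ H$ and $P_a^{-1}=H^{-1}\circ\tilde P^{-1}$. Theorem \ref{upper} gives (i), and with the mean value theorem it gives (iii).

For (ii), let $C_1,C_2,\ldots$ be the cells generated by the $A_j$. Send $x\in C_l$ to $\sum_{j<l}H(C_j)+H(C_l\cap(-\infty,x])$. This map sends $H$ to $\lambda$ and the cells to consecutive intervals, up to null sets. Theorem \ref{upper} applies again.
\end{proof}

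\noindent{\bf Example 1 (Intervals are not enough).}
The hypothesis cannot be restricted to partitions into a bounded number of intervals. The following construction is of the type in F\"ollmer, Wu and Yor (2000). Split $[0,1]$ into $r+1$ equal intervals. Let $\sigma_j$ be the sign of the difference between the masses of the two halves of the $j$th interval, and give $P$ the density $1+\sigma_0\cdots\sigma_r$ with respect to $DP(a,\lambda)$.

Any $r$ points $t_1,\ldots,t_r$ miss the interior of one of the intervals. Exchanging its halves preserves $DP(a,\lambda)$ and the values $P(t_i)$, and reverses the product of the signs. So $(P(t_1),\ldots,P(t_r))$ has the same law as for the Dirichlet process. Yet the product of the $r+1$ differences is always nonnegative, while for a Brownian bridge it is negative with probability $1/2$. Thus $D_a$ does not converge to $B$.

\section{Sharpness of the Rate}

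We keep the weights in (\ref{series}) and change only the joint law of the locations.

\begin{theorem}\label{example}
Fix $k\ge2$ and $0<\delta<1/2$. There is $c_*>0$ such that, for all large $a$, some $P\in\Dk$ satisfies
\[
\Pr\Big\{\operatorname{dist}\Big(\sum_{l=1}^kP\big(\tfrac l{k+1}\big),\ \Delta\mathbb Z\Big)\le\delta\Delta\Big\}\ge1-\delta,
\qquad \Delta=c_*a^{-1+\frac1{2k}} .
\]
This $P$ is discrete, and its ranked weights have the same law as those of $DP(a,\lambda)$.
\end{theorem}

\begin{proof}
Put $\delta'=\delta/4$. Choose a Fej\'er kernel $\tau(x)=1+\sum_{r=1}^db_r\cos rx$, with $\tau\ge0$ and $0\le b_r\le2$, such that
\begin{equation}\label{fejer}
\frac1{2\pi}\int_{|x|\le2\pi\delta}\tau(x)\,dx\ge1-\delta' .
\end{equation}
Let $\omega=La^{-1/(2k)}$, where the constant $L\ge1$ will be fixed in Step 4. In this proof $C$ may depend on $k$ and $\delta$, but not on $L$, $a$ or the weights. The threshold for $a$ may depend on $L$.

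\medskip
\noindent{\it Step 1: the weights.}
Let $v_s=aJ_s$. The Poisson description of the weights and the law of large numbers show that, for a suitable $c>0$ and with probability tending to one, each interval $[2j+1,2j+2]$, $0\le j\le k$, contains at least $m=\lfloor ca\rfloor$ of the $v_s$. When this fails, keep the locations i.i.d.\ uniform. Otherwise, let $I_j$ consist of the first $m$ indices with $v_s\in[2j+1,2j+2]$. From now on we condition on such weights, and $E_0$ denotes expectation over i.i.d.\ uniform locations.

Let $f(x)$ be the number of $l\in\{1,\ldots,k\}$ with $x\le l/(k+1)$. Under $\lambda$, it is uniform on $\{0,\ldots,k\}$. Put
\[
X=\sum_sv_sf(\theta_s)=a\sum_{l=1}^kP\big(\tfrac l{k+1}\big).
\]
For $s\in I_j$ and $1\le r\le d$, let $Y_s^r$ be the matrix, indexed by $\{0,\ldots,k\}^2$, whose only nonzero entry is $e^{-\ii r\omega v_sf(\theta_s)}$ in position $(j,f(\theta_s))$. Define
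\[
M^r=\frac1m\sum_{j=0}^k\sum_{s\in I_j}Y_s^r,\qquad \bar M^r=E_0M^r,\qquad Z=\sqrt m\,(M^r-\bar M^r)_{r\le d}.
\]
We regard $Z$ and $Y_s=(Y_s^r)_{r\le d}$ as vectors in a real Euclidean space. Then $|Y_s|=\sqrt d$ and $E_0|Z|^2\le d(k+1)$.

We claim that $\bar M^r$ is invertible and that, in operator norm,
\begin{equation}\label{inverse}
\|(\bar M^r)^{-1}\|\le C\omega^{-k}.
\end{equation}
Write $e^{-\ii r\omega v_s}=1-\ii r\omega v_s'$, so that $v_s'=v_s+O(\omega)$ for $s\in\bigcup_jI_j$. The binomial theorem gives
\[
(k+1)\bar M^r=U\,\operatorname{diag}\big((-\ii r\omega)^p\big)_{0\le p\le k}\,\Pi,
\qquad U_{jp}=\frac1m\sum_{s\in I_j}(v_s')^p,\quad \Pi_{pl}=\binom lp .
\]
The matrix $\Pi$ is fixed and invertible. The entries of $U$ are bounded. If $v_s'$ is replaced by $v_s$, then $\det U$ becomes an average of Vandermonde determinants whose increasing nodes are at least one apart. That average is at least one. Hence $U^{-1}$ is bounded for large $a$, and (\ref{inverse}) follows.

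\medskip
\noindent{\it Step 2: perturbations that $k$ cells cannot detect.}
Choose a smooth compactly supported function $\chi$ on the Euclidean space, with $0\le\chi\le1$. Let it equal one on a ball about the origin so large that, by Chebyshev's inequality,
\begin{equation}\label{cutoff}
\|\tau\|\,E_0\big(1-\chi(Z)\big)\le\delta' .
\end{equation}
It depends only on $k$ and $\delta$. For $\mathbf s=(s_0,\ldots,s_k)\in I_0\times\cdots\times I_k$, put
\[
\sigma_{\mathbf s}=\det\big(1\{f(\theta_{s_j})=l\}\big)_{j,l},\qquad
X_{\mathbf s}=X-\sum_jv_{s_j}f(\theta_{s_j}),\qquad
Z_{\mathbf s}=Z-\frac1{\sqrt m}\sum_jY_{s_j}.
\]
The variable $\sigma_{\mathbf s}$ is antisymmetric in $\theta_{s_0},\ldots,\theta_{s_k}$, while $X_{\mathbf s}$ and $Z_{\mathbf s}$ do not depend on these locations. Define
\[
\Phi_r=\frac1{m^{k+1}\det\bar M^r}\sum_{\mathbf s}\sigma_{\mathbf s}\,e^{\ii r\omega X_{\mathbf s}}\,\chi(Z_{\mathbf s}).
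\]

Fix a Borel partition into $k$ cells, and label each $\theta_s$ by the cell containing it. For every bounded measurable function $\Xi$ of the sequence of labels,
\begin{equation}\label{null}
E_0(\Phi_r\,\Xi)=0 .
\end{equation}
Indeed, fix $\mathbf s$ and restrict to the event that $\theta_{s_0},\ldots,\theta_{s_k}$ have prescribed labels. Two of these $k+1$ labels coincide. Exchanging the two corresponding locations preserves the product measure, the event, $\Xi$, $X_{\mathbf s}$ and $Z_{\mathbf s}$, and it reverses $\sigma_{\mathbf s}$. So each contribution vanishes.

\medskip
\noindent{\it Step 3: a uniform estimate.}
We show that, for every configuration of the locations,
\begin{equation}\label{uniform}
\big|\Phi_r-e^{\ii r\omega X}\chi(Z)\big|\le CL^{-k}.
\end{equation}
If $Z$ is at distance more than one from the support of $\chi$, both terms vanish for large $a$. We may therefore assume $|Z|\le C$.

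Write $\chi(z)=\int\hat\chi(\eta)e^{\ii\langle\eta,z\rangle}d\eta$, where $\hat\chi$ is rapidly decreasing, and set
\[
M^{r,\eta}=\frac1m\sum_{j=0}^k\sum_{s\in I_j}Y_s^r\,e^{-\ii\langle\eta,Y_s\rangle/\sqrt m}.
\]
Only the indices in $I_j$ contribute to row $j$. Multilinearity of the determinant in the rows gives
\[
\det M^{r,\eta}=\frac1{m^{k+1}}\sum_{\mathbf s}\sigma_{\mathbf s}\,e^{\ii r\omega(X_{\mathbf s}-X)}e^{\ii\langle\eta,Z_{\mathbf s}-Z\rangle}.
\]
Hence
\begin{equation}\label{fourier}
\Phi_r=e^{\ii r\omega X}\int\hat\chi(\eta)\,e^{\ii\langle\eta,Z\rangle}\det\big((\bar M^r)^{-1}M^{r,\eta}\big)\,d\eta .
\end{equation}
Since $|Z|\le C$, we have $\|M^{r,\eta}-\bar M^r\|\le C(1+|\eta|)/\sqrt m$. Also $\omega^k\sqrt m\ge cL^k$, which is the reason for our choice of $\omega$. By (\ref{inverse}), the matrix in (\ref{fourier}) is within $C(1+|\eta|)L^{-k}$ of the identity. Its determinant is thus within $C(1+|\eta|)^{k+1}L^{-k}$ of one. Integration against $|\hat\chi|$ proves (\ref{uniform}).

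\medskip
\noindent{\it Step 4: the new law.}
Put
\[
\pi_*=1+(1-\delta')\sum_{r=1}^db_r\re\Phi_r ,
\]
and fix $L$ so that $2d$ times the bound in (\ref{uniform}) is at most $\delta'$. Then
\begin{equation}\label{positive}
\pi_*\ge1-\delta'+(1-\delta')\chi(Z)\big(\tau(\omega X)-1\big)\ge(1-\delta')\chi(Z)\tau(\omega X)\ge0 .
\end{equation}
Taking $\Xi=1$ in (\ref{null}) gives $E_0\pi_*=1$. Given the weights, draw the locations with density $\pi_*$ relative to the product measure, and define $P$ by (\ref{series}). The locations are almost surely distinct, so the ranked weights are unchanged. By (\ref{null}), for every partition into $k$ cells the weights and labels have their original joint law. They determine the cell masses, so $P\in\Dk$.

For each fixed integer $r\ne0$, the factors with $s\in I_0$ give
\[
|E_0e^{\ii r\omega X}|\le e^{-cm\omega^2}\longrightarrow0,
\]
because $m\omega^2$ has order $a^{1-1/k}$. Thus, under the product measure, $\omega X$ modulo $2\pi$ converges to the uniform law, uniformly over the weights considered. Let $\mathcal E$ be the event that $\omega X$ is within $2\pi\delta$ of $2\pi\mathbb Z$. By (\ref{fejer}), (\ref{cutoff}) and (\ref{positive}),
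\[
E_0(\pi_*1_{\mathcal E})\ge(1-\delta')\big(E_0(\tau(\omega X)1_{\mathcal E})-\delta'\big)\ge1-3\delta'-o(1).
\]
The excluded weights have probability $o(1)$. The theorem follows with $\Delta=2\pi/(a\omega)$, that is, $c_*=2\pi/L$.
\end{proof}

\begin{corollary}\label{lower}
Fix $k\ge2$. For all large $a$,
\[
\sup_{P\in\Dk}W(D_a)\ge ca^{-\frac{k-1}{2k}},\qquad \sup_{P\in\Dk}W(Q_a)\ge ca^{-\frac{k-1}{2k}} .
\]
Moreover, the supremum over $P\in\Dk$ of the total variation distance between the laws of $\big(D_a(\frac l{k+1})\big)_{l\le k}$ and $\big(B(\frac l{k+1})\big)_{l\le k}$ tends to one as $a\to\infty$.
\end{corollary}

\begin{proof}
Take $P$ from Theorem \ref{example}, with $\delta\le1/10$. With probability at least $1-\delta$, the sum $\sum_lD_a(\frac l{k+1})$ is within $\delta\Delta'$ of a nonrandom translate of $\Delta'\mathbb Z$, where
\[
\Delta'=\sqrt a\,\Delta=c_*a^{-\frac{k-1}{2k}}\longrightarrow0 .
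\]
The sum $\sum_lB(\frac l{k+1})$ has a fixed nondegenerate normal law. For $0<t<1/2$, it lies within $t\Delta'$ of this lattice with probability $2t+o(1)$.

Taking $t=\delta$ shows that the total variation distance is at least $1-3\delta-o(1)$, and $\delta$ is arbitrary. Taking $t=2\delta$ shows that, in every coupling,
\[
\Pr\{\|D_a-B\|\ge\delta\Delta'/k\}\ge1-5\delta-o(1).
\]
With $\delta=1/10$, this gives the bound for $W(D_a)$. Lemma \ref{reduce} then gives $W(Q_a)\ge W(D_a)/4-Ca^{-1/2}\log a$, which completes the proof.
\end{proof}

\noindent{\bf Remark 1.}
The number of points in Corollary \ref{lower} cannot be reduced. The values of $D_a$ at $k-1$ points are determined by a partition into $k$ cells, so they have the same law as for the Dirichlet process.

\medskip
\noindent{\bf Example 2 (Beta marginals).}
For $k=2$, Theorem \ref{example} gives a prior under which every $P(A)$ has its Dirichlet process law, but $P(1/3)+P(2/3)$ is concentrated near a lattice of span $c_*a^{-3/4}$. The pair $(D_a(1/3),D_a(2/3))$ is asymptotically normal by Corollary \ref{limits}. When $\delta$ is small, its total variation distance from the limit stays close to one.

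\section*{Appendix: Proofs of Lemmas 1, 3 and 4}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{reduce}]
Write $P^\circ(t)=\gamma(at)/\gamma(a)$, where $\gamma$ is a standard gamma process, and let $\beta=Ca^{-1}\log a$ with $C$ large. Apply Chernoff's bound to $\gamma(a)$ and to the increments of $\gamma$ between integers. With probability at least $1-1/a$,
\[
\tfrac12(t-s)-\beta\le P^\circ(t)-P^\circ(s)\le2(t-s)+\beta\qquad(0\le s\le t\le1).
\]
On this event, every distribution function $F$ on $[0,1]$ satisfies
\begin{equation}\label{invert}
\|F^{-1}-(P^\circ)^{-1}\|\le2\|F-P^\circ\|+2\beta,\qquad
\|F-P^\circ\|\le2\|F^{-1}-(P^\circ)^{-1}\|+\beta .
\end{equation}
For the first inequality, a step of length $2\|F-P^\circ\|+2\beta$ within $[0,1]$ increases $P^\circ$ by at least $\|F-P^\circ\|$. For the second, $F(t)$ lies between $P^\circ(t-e)$ and $P^\circ(t+e)$, where $e=\|F^{-1}-(P^\circ)^{-1}\|$. Off the event, all these norms are at most one.

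Let $m=\lceil a\rceil$ and $P'(t)=\gamma(mt)/\gamma(m)$. The largest of the first $m$ unit increments of $\gamma$ has mean $O(\log a)$, so $E\|P'-P^\circ\|\le C\beta$. By (\ref{invert}), the same bound holds for the inverses. The values $P'(j/m)$, $1\le j<m$, are the order statistics of $m-1$ independent uniform variables. The function $P'$ differs from their sample quantile function by at most the largest spacing, whose mean is $O(\beta)$. Its inverse differs from their empirical distribution function by at most $1/m$.

We use the following consequence of Koml\'os, Major and Tusn\'ady (1975) and Cs\"org\H o and R\'ev\'esz (1978), respectively. The uniform empirical process and the uniform quantile process of $m-1$ observations can each be coupled with a Brownian bridge within uniform distance $Cm^{-1/2}\log m$, with probability at least $1-Cm^{-2}$. The suprema of these processes have bounded second moments, so the expected distance is also $O(m^{-1/2}\log m)$. It follows that both processes $D_a$ and $Q_a$ built from $P^\circ$ have $W\le Ca^{-1/2}\log a$.

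By gluing couplings, $W(D_a)$ for $P$ is within $Ca^{-1/2}\log a$ of $V$. Likewise, $W(Q_a)$ is within that amount of $\inf\sqrt a\,E\|P^{-1}-(P^\circ)^{-1}\|$. Now apply (\ref{invert}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment}]
We have $|\rho(z)|\le e^{2|z|}$, and $\log\rho(z)=\sum_{p\ge k}c_pz^p$ near zero, with real $c_p$ and $c_k\ne0$. Put $\ell(z)=\sum_{p=k}^{2k-1}c_pz^p$. Then
\begin{equation}\label{log}
\log|\rho(z)|\le\re\ell(z)+C|z|^{2k}\qquad(|z|\le1).
\end{equation}
The powers $w^p$ in $\ell(uw)$ are not covered by Lemma \ref{product}, so we approximate them by mixtures of exponentials.

For a real polynomial $r$ of degree at most $N$, Markov's inequality for derivatives gives
\[
|r^{(p)}(0)|\le(32N^2)^p\max_{[-1/16,\,0]}|r| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu_p$ on $[-1/16,0]$, of total variation at most $(32N^2)^p$, such that $\int r\,d\mu_p=r^{(p)}(0)$ for all such $r$. Let $\psi_p(w)=\int e^{tw}\mu_p(dt)$. Taking $r$ to be the Taylor polynomial of $t\mapsto e^{tw}$ shows that, for $w\ge0$ and $p\le N$,
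\[
|\psi_p(w)-w^p|\le(32N^2)^p\sum_{j>N}\frac{(w/16)^j}{j!}\le(32N^2)^p4^{-N}e^{w/4}.
\]
Define
\[
\phi(u,w)=\sum_{p=k}^{2k-1}c_pu^p\psi_p(w),\qquad q(u)=E\phi(u,w_1^\circ),\qquad
\zeta=\sum_{p=k}^{2k-1}|c_p|(32N^2\epsilon)^p .
\]
Then $\zeta\le Ca^{-1/2}$. For $|u|\le\epsilon$ and $w\ge0$, we have $|\phi(u,w)|\le\zeta\le1$ and $|\phi(u,w)-\ell(uw)|\le a^{-1}e^{w/4}$.

We claim that
\begin{equation}\label{pointwise}
|\rho(uw)|^4\le e^{4\re\phi(u,w)}\big(1+Ca^{-1}e^{w/4}\big).
\end{equation}
Let $x$ be the positive part of $\log|\rho(uw)|-\re\phi(u,w)$, so that $x\le2\epsilon w+1$. If $\epsilon w\le1$, then $x\le3$. Moreover $x\le Ca^{-1}e^{w/4}$, by (\ref{log}) and $\epsilon^{2k}\le1/a$. This gives (\ref{pointwise}) in that case. If $\epsilon w>1$, then $e^{4x}\le e^{4+8\epsilon w}\le a^{-1}e^{w/4}$ for large $a$, which proves the claim.

By (\ref{pointwise}) and the Cauchy--Schwarz inequality, the square of the expectation in the lemma is at most
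\begin{equation}\label{two}
E\exp\Big(4\sum_i\re\big(\phi(u_i,w_i)-q(u_i)\big)\Big)\cdot E\prod_i\big(1+Ca^{-1}e^{w_i/4}\big).
\end{equation}
Lemma \ref{product} bounds the second factor by $(1+C/a)^n\le C$.

For the first factor, put $\xi_i(t)=e^{tw_i}-Ee^{tw_i}$, which lies in $[-1,1]$ for $t\le0$. Normalize $|c_p|\epsilon^p|\mu_p|(dt)$ to a probability measure on the pairs $(p,t)$. The exponent in (\ref{two}) is then an average over $(p,t)$ of sums $\sum_i\alpha_i\xi_i(t)$, with nonrandom real coefficients $|\alpha_i|\le4\zeta$. As in Azuma (1967), convexity and Lemma \ref{product} give
\[
E\exp\Big(\sum_i\alpha_i\xi_i(t)\Big)\le E\prod_i\big(\cosh\alpha_i+\xi_i(t)\sinh\alpha_i\big)=\prod_i\cosh\alpha_i\le e^{8n\zeta^2}\le C .
\]
Jensen's inequality now bounds the first factor.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Let $\kappa$ be the probability density on $\mathbb R$ proportional to the entire function
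\[
\prod_{j\ge1}\Big(\frac{\sin(zj^{-3/2})}{zj^{-3/2}}\Big)^2 .
\]
Use $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ and count the factors with $j^{3/2}\le|z|/2$. This gives $|\kappa(z)|\le C\exp(C|\operatorname{Im}z|-c|z|^{2/3})$. Cauchy's estimate on a circle of radius $j$ then yields $|\kappa^{(j)}(y)|\le C^{j+1}e^{-c|y|^{2/3}}$ for real $y$.

Set $g=\kappa*g_0$, where $g_0(x)=e^{-\sqrt{|x|}}/4$. Since
\[
e^{-\sqrt{|y|}}\le g_0(x-y)/g_0(x)\le e^{\sqrt{|y|}},
\]
we have $g\ge cg_0$ and $|g^{(j)}|\le C^{j+1}g_0$. This proves the assertions about $g$. In particular, the Taylor series of $g$ converges to $g$ everywhere, and $\int g^{(j)}=0$ for $j\ge1$.

The functions $e_\alpha=(-\partial)^\alpha g_R/g_R$ satisfy $|e_\alpha|\le(A/R)^{|\alpha|}$. Hence all the series involved converge absolutely. Termwise integration gives (i), and Taylor's formula gives (ii).

If $\alpha$ and $\alpha'$ have different supports, then $e_\alpha$ and $e_{\alpha'}$ are orthogonal in $L^2(g_R)$, because some coordinate is differentiated in only one of them. Grouping the terms by their support $K\subset\{1,\ldots,n\}$, we obtain
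\[
\int\frac{|g_\Psi|^2}{g_R}\le\sum_K\Big(\sum_{\operatorname{supp}\alpha=K}|c_\alpha|(A/R)^{|\alpha|}\Big)^2\le\sum_\alpha|c_\alpha|^2(2A/R)^{2|\alpha|}.
\]
The last step uses the Cauchy--Schwarz inequality and $\sum_{\operatorname{supp}\alpha=K}4^{-|\alpha|}=3^{-|K|}\le1$. By Parseval's identity, the right side equals $\|\Psi\|_R^2$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al Labadi, L. and Zarepour, M. (2011). The Dirichlet process with large concentration parameter. arXiv:1109.5261.

Azuma, K. (1967). Weighted sums of certain dependent random variables. {\it T\^ohoku Math. J.} {\bf 19}, 357--367.

Cs\"org\H o, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. {\it Ann. Statist.} {\bf 6}, 882--894.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. {\it Ann. Statist.} {\bf 1}, 209--230.

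F\"ollmer, H., Wu, C.-T. and Yor, M. (2000). On weak Brownian motions of arbitrary order. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 36}, 447--487.

Hu, Y. and Zhang, J. (2020). Functional central limit theorems for stick-breaking priors. arXiv:2011.10138.

James, L. F. (2008). Large sample asymptotics for the two-parameter Poisson--Dirichlet process. {\it IMS Collections} {\bf 3}; arXiv:0708.4294.

Kane, D. M., Nelson, J. and Woodruff, D. P. (2010). On the exact space complexity of sketching and streaming small norms. {\it Proc. 21st ACM--SIAM Symposium on Discrete Algorithms}.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's and the sample DF, I. {\it Z. Wahrsch. Verw. Gebiete} {\bf 32}, 111--131.

Lin, J. (2016). A negative answer to a problem of Aldous on determination of exchangeable sequences. {\it Electron. J. Probab.} {\bf 21}, no. 30.

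Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. {\it Ann. Statist.} {\bf 15}, 360--375.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. {\it Ann. Probab.} {\bf 2}, 620--628.

Ray, K. and van der Vaart, A. (2021). On the Bernstein--von Mises theorem for the Dirichlet process. {\it Electron. J. Stat.} {\bf 15}; arXiv:2008.01130.

R\'enyi, A. (1967). Remarks on the Poisson process. {\it Studia Sci. Math. Hungar.} {\bf 2}, 119--123.

\endgroup
\end{document}
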